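# The Horizon Cost of Linear Off-Policy Evaluation with Outcome-Dependent Observation Times

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Lu, Yang and Bandyopadhyay (2024) evaluate a policy from irregularly spaced visits by solving a linear Bellman equation, under an eigenvalue condition that keeps the equation well posed. We determine the cost of removing that condition. We assume bounded rewards, stationary weakly dependent data, and a well-conditioned basis of size $L$ that has bounded one-step shift and is correct on an interval of discount factors. The gaps follow their Cox model, with a Weibull baseline of shape $\alpha$ and a hazard multiplier bounded above. For fixed $L$, averaging their estimator over complex discount factors gives root-$N$ asymptotic normality without the eigenvalue condition. For a large effective horizon $H$, and accuracy $\epsilon$ small enough given $H$ and $L$, the minimax number of transitions is $\epsilon^{-2}\exp\{\Theta(LH^{\alpha/(1+\alpha)})\}$ if the policy and basis ignore the gap time, and $\epsilon^{-2}\exp\{\Theta(LH)\}$ if they may use it. Evenly spaced visits require at most $\epsilon^{-2}H^{O(L)}$. The lower bounds hold even when the laws of the states and gaps are known.

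## 1 Introduction

Off-policy evaluation over many decision stages is usually based on the Bellman equation, in the hope of avoiding a sample size that grows exponentially with the horizon. Chen, Lu, Yang and Bandyopadhyay (2024), hereafter CLYB, carry this approach to health records in which the time to the next visit is random and may depend on the next state. They discount in calendar time, allow the policy to use the last gap time, and model the visits by a Cox-type renewal process. Following Shi et al. (2022), they fit a linear model for the action-value function. All of their limit theorems assume an eigenvalue condition, (A5), which requires the second moment of the current features to dominate that of the discounted next features. This paper asks how far their conclusions extend without it.

For evenly spaced decisions, the known answers are largely negative. Wang, Foster and Kakade (2021) proved an exponential lower bound in a finite-horizon model with separate coefficients at each stage; see also Zanette (2021). Amortila, Jiang and Xie (2020) showed that a correct one-dimensional model need not even identify a discounted value. Perdomo et al. (2022) proved that invertibility of the Bellman matrix is necessary for a broad class of linear estimators, and the recent error bounds of Amortila et al. (2026) are expressed through its inverse. These results do not describe what irregular timing adds to the difficulty. Moreover, the example of Amortila, Jiang and Xie places the discount factor inside the feature map, so its model is correct at only one discount factor. We study models that remain correct when the analyst changes the discount factor slightly.

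Our first contribution is to show that, for such a model of fixed dimension, (A5) can be deleted. The value is analytic in the discount rate, and the Bellman matrix is singular only at isolated complex rates. An average of the CLYB estimator over a circle is therefore asymptotically normal at the parametric rate, even if the matrix is singular at the rate of interest.

Our main contribution is a lower bound, with a matching upper bound, on the cost of this extension. Consider the Cox model with a Weibull baseline of shape $\alpha$, under the regularity conditions of Section 2.2. Let $N^*$ be the minimax number of transitions needed for accuracy $\epsilon$, and let $\ell=\log(1/\epsilon)$. For large $H$ and $\epsilon\le\min(1/H,1/L)$, we prove

$$
\log(\epsilon^2N^*)\asymp\Psi_\kappa(\ell):=\min\Big\{H\ell,\ \ L^{\frac1{1+\kappa}}(H\ell)^{\frac{\kappa}{1+\kappa}},\ \ LH^\kappa\Big\}. \tag{1}
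$$

Here $\kappa=\alpha/(1+\alpha)$ if the policy and basis ignore the gap time, and $\kappa=1$ if they may use it. For example, take one basis function and let $\epsilon\to0$. The factor multiplying $\epsilon^{-2}$ is at most polynomial in $H$ for evenly spaced visits. It is $\exp\{\Theta(\sqrt H)\}$ for exponential gaps whose rate depends on the next state, and it becomes $\exp\{\Theta(H)\}$ once the policy may compare the gap with a threshold. We also show that a superpolynomial cost can persist when the actions are assigned by a fair coin.

Several tools come from earlier work. Complex discount factors appear in De Asis, Bennett and Sutton (2018), and Taylor expansion in the discount factor in Tang et al. (2021). Deriving sample complexity from lower bounds on analytic functions is familiar from population recovery and trace reconstruction (Moitra and Saks, 2013; De, O'Donnell and Servedio, 2017; Nazarov and Peres, 2017). Our examples combine the extrapolation weights of Hoel and Levine (1964) with error amplification along a chain of features, as in Wang, Foster and Kakade (2021). The new mechanism is that outcome-dependent gaps can turn even a scalar Bellman equation into a high-order deconvolution problem, whose attainable order is set by the baseline hazard.

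Section 2 gives the model, Section 3 the estimator and upper bounds, and Section 4 the lower bounds. Section 5 discusses their scope. All proofs are in the Supplementary Material.

## 2 Linear value models with outcome-dependent observation times

### 2.1 Notations and value functions

Visits occur at times $0=T_0<T_1<\cdots$, with gaps $X_k=T_k-T_{k-1}$ and a given initial gap $X_0$. At visit $k$ the state is $S_k$ and the action is $A_k$, chosen from a finite set. Write $W_k=(S_k,X_k,A_k)$. The reward $R_{k+1}$ is recorded at $T_{k+1}$, and a *transition* is $O_k=(W_k,S_{k+1},X_{k+1},R_{k+1})$.

Fix a target policy $\pi(a\mid s,x)$ and a reference distribution $\mathcal G$. For complex $z$ with $\operatorname{Re}z>0$, define

$$
Q_z(w)=E^\pi\Big[\sum_{k\ge1}e^{-zT_k}R_k\,\Big|\,W_0=w\Big],\qquad
V(z)=\int\sum_a\pi(a\mid s,x)Q_z(s,x,a)\,d\mathcal G(s,x).
$$

For a discount factor $\gamma$, put $\rho=-\log\gamma$ and $H=1/\rho$. Our target $V(\rho)$ is the value based on cumulative reward in CLYB. Remark 3 treats the integrated reward.

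Let $\xi(w)\in\mathbb R^L$ be a known basis. Define $\zeta(s,x)=\sum_a\pi(a\mid s,x)\xi(s,x,a)$ and $\zeta_{\mathcal G}=\int\zeta\,d\mathcal G$. We abbreviate $\xi_k=\xi(W_k)$, $\zeta_k=\zeta(S_k,X_k)$ and $\Sigma=E\xi_0\xi_0^\top$, where $E$ refers to the behavior policy.

### 2.2 Assumptions

Fix $\alpha>0$ and $C>1$. Throughout, $c,c_1,c_2,\ldots$ are positive constants depending only on $(\alpha,C)$, and $c$ may change between occurrences.

- **(B1)** Given the past, the law of $(S_{k+1},X_{k+1},R_{k+1})$ depends only on $W_k$, and not on $k$. Also $|R_k|\le1$.
- **(B2)** Given the past and $S_{k+1}$, the gap $X_{k+1}$ has hazard $\alpha x^{\alpha-1}\exp(\beta^\top Z_k)$, where $Z_k$ is a function of $(W_k,S_{k+1})$ and $\beta^\top Z_k\le0$.
- **(B3)** For every $z$ in some open real interval containing $\rho$, the function $Q_z$ lies in the span of $\xi$.
- **(B4)** $C^{-1}I\preceq\Sigma\preceq CI$, $\ \sup_w\|\xi(w)\|^2\le CL$, and $E\zeta_1\zeta_1^\top\preceq C\Sigma$.
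- **(B5)** The data come from $n$ independent copies of a stationary trajectory, observed for nonrandom numbers $K_1,\ldots,K_n$ of transitions, with $N=\sum_iK_i$. For all bounded $g$ and all $K$, $\operatorname{Var}\{\sum_{k<K}g(O_k)\}\le10CK\,Eg(O_0)^2$.

Assumption (B2) is the Cox model of CLYB, under their Scheme 1, with a Weibull baseline. Equivalently, $X_{k+1}=\sigma_kY_{k+1}$, where $\sigma_k=\exp(-\beta^\top Z_k/\alpha)\ge1$ and $Y_{k+1}$ is a fresh copy of a variable $Y$ with $P(Y>y)=e^{-y^\alpha}$. The upper bound on the hazard multiplier fixes the unit of time. We write $\varphi(z)=Ee^{-zY}$.

*Remark 1.* The proof of Lemma 1 shows that the set of rates $z>0$ at which the model is correct is either discrete or all of $(0,\infty)$. Assumption (B3) excludes the first possibility. It holds, for instance, if the expected reward accrued under $\pi$ by time $t$ follows a varying-coefficient model $\xi(w)^\top\Theta(t)$. We do not assume that the Bellman operator preserves the span of $\xi$.

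*Remark 2.* The last inequality in (B4) bounds the distribution shift coefficient of Perdomo et al. (2022). If it holds with $1$ in place of $C$, then the Cauchy–Schwarz inequality and $\varphi(2\rho)<1$ give (A5) of CLYB. Formula (1) holds for every fixed $C>1$, however close to one.

### 2.3 Model classes

An *instance* consists of the spaces, the transition and reward laws, the two policies, $\xi$ and $\mathcal G$. We consider three classes.

- $\mathcal M_2$ contains all instances satisfying (B1)–(B5). For this class, set $\kappa=1$.
- $\mathcal M_1$ contains those in which $\xi$ and $\pi$ do not depend on the gap time. For this class, set $\kappa=\alpha/(1+\alpha)$.
- $\mathcal M_0$ contains the instances of $\mathcal M_1$ with $\beta=0$, together with their evenly spaced counterparts, in which $Y\equiv1$.

An estimator may use $\pi,\xi,\mathcal G,\gamma,\alpha,C$ and $\epsilon$. For a given class, $N^*(\epsilon)$ is the least integer such that, for all designs with $N\ge N^*(\epsilon)$, some estimator satisfies $P\{|\widehat V-V(\rho)|\le\epsilon\}\ge3/4$ on every instance.

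## 3 Policy evaluation without the eigenvalue condition

### 3.1 Utilizing complex discount factors

Define

$$
D(z)=E\{\xi_0(\xi_0-e^{-zX_1}\zeta_1)^\top\},\qquad b(z)=E(\xi_0e^{-zX_1}R_1),
$$

and let $\widehat D(z)$ and $\widehat b(z)$ be the corresponding averages over the $N$ transitions. The standard estimator of CLYB is $\zeta_{\mathcal G}^\top\widehat D(\rho)^{-1}\widehat b(\rho)$.

**Lemma 1.** *In each class there is an analytic function $\theta$ on $\{\operatorname{Re}z>0\}$ such that $Q_z=\xi^\top\theta(z)$ and $D(z)\theta(z)=b(z)$ throughout this half-plane.*

The matrix $D(\rho)$ may be singular. The next lemma finds circles on which $D$ is invertible, with a quantitative bound. Put

$$
\underline d(\omega)=\max_{\omega/4\le r\le\omega/2}\ \min_{|z-\omega|=r}\sigma_{\min}\{D(z)\},
$$

where $\sigma_{\min}$ is the least singular value.

**Lemma 2.** *(i) There is $z_0\ge2$, depending only on $(\alpha,C)$, with $\underline d(z_0)\ge1/(2C)$.*

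*(ii) In $\mathcal M_1$ and $\mathcal M_2$, $\underline d(\omega)\ge\exp(-cL\omega^{-\kappa})$ for $0<\omega\le1$.*

*(iii) In $\mathcal M_0$, $\underline d(\omega)\ge\omega^{cL}$ for $0<\omega\le1/2$.*

Let $\langle\cdot\rangle_{\omega,r}$ denote the uniform average over the circle $|z-\omega|=r$. For $\omega\ge\rho$, $0<r\le\omega/2$ and an integer $J\ge1$, define

$$
\widehat V_{\omega,r,J}=\Big\langle\zeta_{\mathcal G}^\top\widehat D(z)^{-1}\widehat b(z)\sum_{j=0}^{J-1}\Big(\frac{\rho-\omega}{z-\omega}\Big)^j\Big\rangle_{\omega,r}. \tag{2}
$$

We set it to zero if $\widehat D$ is singular somewhere on the circle. It is real by conjugate symmetry. By Cauchy's formula, it estimates the Taylor polynomial of $V$ about $\omega$, of degree $J-1$, evaluated at $\rho$. With $\omega=\rho$ and $J=1$, it is a circle average of the standard estimator. Computing (2) does not require fitting the Cox model.

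### 3.2 Asymptotic and finite-sample properties

Let $\delta_k(z)=e^{-zX_{k+1}}\{R_{k+1}+\zeta_{k+1}^\top\theta(z)\}-\xi_k^\top\theta(z)$.

**Theorem 1.** *Fix $\gamma$ and an instance satisfying (B1)–(B5). For all but finitely many $r\in(0,\rho/2]$, as $N\to\infty$,*

$$
N^{1/2}\{\widehat V_{\rho,r,1}-V(\rho)\}\xrightarrow{d}\mathcal N\{0,E\psi(O_0)^2\},\qquad
\psi(O_k)=\big\langle\zeta_{\mathcal G}^\top D(z)^{-1}\xi_k\delta_k(z)\big\rangle_{\rho,r}.
$$

*The plug-in variance estimator is consistent. If $D$ is invertible on the whole disc $|z-\rho|\le r$, then $\widehat V_{\rho,r,1}$ equals the standard estimator with probability tending to one.*

As in CLYB, either the number of trajectories or their lengths may diverge. For a uniform guarantee, we choose $\widehat r\in[\omega/4,\omega/2]$ to maximize $\min_{|z-\omega|=r}\sigma_{\min}\{\widehat D(z)\}$.

**Theorem 2.** *Let $H\ge2$, $L\ge1$ and $0<\epsilon\le1$. In $\mathcal M_1$ and $\mathcal M_2$,*

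$$
N^*(\epsilon)\le L^3\epsilon^{-2}\exp\big[c_2\Psi_\kappa\{\log(H/\epsilon)\}\big].
$$

*In $\mathcal M_0$, $N^*(\epsilon)\le\epsilon^{-2}H^{c_2L}$. These bounds are attained by (2) with $r=\widehat r$ and nonrandom $(\omega,J)$.*

## 4 Lower bounds for policy evaluation

**Theorem 3.** *For every $\alpha>0$ and $C>1$ there are $H_0,\epsilon_0,c_1>0$ such that, for all $H\ge H_0$, $L\ge1$ and $\epsilon\le\epsilon_0$, in $\mathcal M_1$ and $\mathcal M_2$,*

$$
N^*(\epsilon)\ge\epsilon^{-2}\exp\big[c_1\Psi_\kappa\{\log(1/\epsilon)\}\big].
$$

*The bound holds even if the estimator knows the behavior policy and the joint transition law of states and gaps under every action. In $\mathcal M_2$, it holds with a basis that ignores the gap time and a target policy given by one linear threshold in the state and gap time.*

In particular, a modulated Bellman equation cannot avoid this cost, however well the observation process is estimated.

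To see the mechanism, take $L=1$ and $\Sigma=1$. The next state determines both the sign of $\zeta_1$ and the scale of $X_1$. Thus $1-D(z)$ can be a signed mixture $\sum_j\eta_j\varphi(y_jz)$. With scales $y_j$ between $1$ and a multiple of $m^2$, we can make $D$ vanish to order $m$ at zero while keeping $\sum_j|\eta_j|$ close to one. The moments of $Y$ then make $D$ exponentially small in $m$ for $|z|\lesssim m^{-(1+1/\alpha)}$. Equating this radius with $1/H$ gives $m\asymp H^{\alpha/(1+\alpha)}$. A policy that stops treating overdue subjects effectively truncates $Y$, which removes the term $1/\alpha$.

For $\epsilon\le1/H$ we have $\log(H/\epsilon)\le2\ell$, and for $\epsilon\le1/L$ we have $\log L\le c\Psi_\kappa(\ell)$. Theorems 2 and 3 therefore give (1). Table 1 lists two special cases.

**Table 1.** Order of $\log\{\epsilon^2N^*(\epsilon)\}$ for fixed $L$ and large $H$.

| Class | $\epsilon=1/H$ | $\epsilon\to0$ |
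|---|---|---|
| $\mathcal M_0$: evenly spaced or exogenous gaps | $O(\log H)$ | $O(\log H)$ |
| $\mathcal M_1$: outcome-dependent gaps | $(H\log H)^{\alpha/(1+2\alpha)}$ | $H^{\alpha/(1+\alpha)}$ |
| $\mathcal M_2$: gaps also used as inputs | $(H\log H)^{1/2}$ | $H$ |

*Remark 3.* Theorem 3 also holds for the value based on integrated reward. In that version, the reward process is $R(T_k+x)=r(W_k,S_{k+1},x)$ for $0<x\le X_{k+1}$, the recorded reward has conditional mean $R(T_{k+1})$, and (B3) is imposed on the integrated action-value function.

*Remark 4.* If $L\ge H\ell$, Theorem 3 gives $N^*(\epsilon)\ge\epsilon^{-2-c_1H}$. Hence (B1)–(B5) alone do not allow uniform root-$N$ estimation once the basis has size a sufficiently large multiple of $\log N$.

In the example behind Theorem 3, the data cover the features but not the target actions. The next result shows that randomizing the actions does not restore polynomial dependence on $H$.

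**Theorem 4.** *Let $C\ge8$ and $L=1$. Restrict $\mathcal M_1$ to instances with two actions assigned by independent fair coins, and in which $\mathcal G$ has density at most $4$ with respect to the stationary law of $(S_0,X_0)$. There are $H_0,\epsilon_0,c_1>0$ such that, for $H\ge H_0$ and $\epsilon\le\epsilon_0$,*

$$
N^*(\epsilon)\ge\epsilon^{-2}\exp\Big[c_1\min\big\{(H\ell)^{\frac{\alpha}{1+3\alpha}},\,H^{\frac{\alpha}{1+2\alpha}}\big\}\Big],\qquad \ell=\log(1/\epsilon).
$$

## 5 Discussion

For a fixed basis satisfying (B1)–(B5), the eigenvalue condition is not needed for identification or for asymptotic normality. Without it, however, outcome-dependent visits create a superpolynomial dependence on the horizon that evenly spaced visits do not.

These are worst-case statements about exactly specified linear models. Our classes do not impose the smoothness and density conditions that CLYB use for spline approximation, and the examples use hazard multipliers that are not bounded away from zero. We have not determined the cost under a fixed bound on hazard ratios, nor whether the exponents in Theorem 4 are sharp. For the integrated reward we prove only the lower bound.

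# Supplementary Material

## A Proofs for lemmas and theorems

The auxiliary Lemmas A.1–A.3 are stated where they are first needed and proved in Section A.3.

### A.1 Proof of Lemmas 1–2

**Proof of Lemma 1.** We have $T_k\ge Y_1+\cdots+Y_k$, and $1-\varphi(t)\ge P(Y\ge1)(1-e^{-t})\ge e^{-1}t/(1+t)$ for $t>0$. Hence

$$
\sup_wE^\pi\Big[\sum_{k\ge1}e^{-tT_k}\,\Big|\,W_0=w\Big]\le\frac1{1-\varphi(t)}\le e(1+1/t). \tag{3}
$$

Thus $Q_z(w)$ is analytic in $z$ and locally bounded uniformly in $w$. It solves the Bellman equation

$$
Q_z(w)=E\Big[e^{-zX_1}\Big\{R_1+\sum_a\pi(a\mid S_1,X_1)Q_z(S_1,X_1,a)\Big\}\,\Big|\,W_0=w\Big]. \tag{4}
$$

It is the only bounded solution, since the right side is a sup-norm contraction with modulus at most $\varphi(\operatorname{Re}z)<1$.

Set $\theta(z)=\Sigma^{-1}E\{\xi_0Q_z(W_0)\}$. For each $w$, the analytic function $Q_z(w)-\xi(w)^\top\theta(z)$ vanishes wherever the model is correct. By (B3) these points have an accumulation point in the half-plane, so the function vanishes identically. Multiplying (4) by $\xi_0$ and taking expectations gives $D\theta=b$. ∎

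**Proof of Lemma 2.** Write $\Sigma^{-1/2}D(z)\Sigma^{-1/2}=I-M(z)$. By the Cauchy–Schwarz inequality, (B2) and (B4),

$$
\|M(z)\|\le\{C\varphi(2\operatorname{Re}z)\}^{1/2}\le\sqrt C. \tag{5}
$$

Choose $z_0\ge2^{1+1/\alpha}$ with $C\varphi(z_0)\le1/4$. Then $\|M(z)\|\le1/2$ for $\operatorname{Re}z\ge z_0/2$, which proves (i).

*Step 1. Analytic continuation.* We claim that $M(z)=M^\circ(z^\kappa)$, where $M^\circ$ is analytic on $\{\operatorname{Re}u>0\}$ and

$$
\|M^\circ(u)\|\le\sqrt C\,|u|/\operatorname{Re}u. \tag{6}
$$

In $\mathcal M_2$, this follows from (5). In $\mathcal M_1$, substitute $y=s/u$ in $\varphi(z)=\int_0^\infty\exp(-zy^{1/\alpha}-y)\,dy$. For real $u>0$ we obtain

$$
\varphi(u^{1/\kappa})=F(u):=\frac1u\int_0^\infty\exp(-us^{1/\alpha}-s/u)\,ds.
$$

The function $F$ is analytic for $\operatorname{Re}u>0$, and $|F(u)|\le\{|u|\operatorname{Re}(1/u)\}^{-1}=|u|/\operatorname{Re}u$. Since $\zeta_1$ depends only on $S_1$, conditioning on $(W_0,S_1)$ shows that

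$$
M^\circ(u)=\Sigma^{-1/2}E\{F(\sigma_0^\kappa u)\,\xi_0\zeta_1^\top\}\Sigma^{-1/2}
$$

satisfies $M(z)=M^\circ(z^\kappa)$ for $z>0$, and hence for $\operatorname{Re}z>0$. The bound on $F$ is invariant under positive scaling of $u$, so (6) follows.

*Step 2. A point near $\omega$ where the determinant is not too small.* Let $u_0=z_0^\kappa\ge2$. On the disc $|u-u_0|<u_0$ we have $|u|/\operatorname{Re}u\le2u_0/|u|$. By (6),

$$
G(u)=\Big\{\frac{u}{2u_0(1+\sqrt C)}\Big\}^L\det\{I-M^\circ(u)\}
$$

satisfies $|G|\le1$ there. Also $|G(u_0)|\ge\{4(1+\sqrt C)\}^{-L}$.

The map $v=1/u-1/(2u_0)$ sends this disc onto the right half-plane. It sends $u_0$ to $v_0=1/(2u_0)\le1/4$, and $\omega^\kappa$ to $v_1=\omega^{-\kappa}-v_0\ge3/4$. Regard $G$ as a function of $x=(v-v_1)/(v+v_1)$ on the unit disc. The point $u_0$ corresponds to a point $x_0$ with

$$
|x_0|\ge1/2,\qquad \log(1/|x_0|)\ge2v_0/v_1\ge\omega^\kappa/u_0.
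$$

For $0<r_0<1/2$, Hadamard's three-circles theorem gives

$$
-L\log\{4(1+\sqrt C)\}\le\frac{\log(1/|x_0|)}{\log(1/r_0)}\,\log\max_{|x|=r_0}|G|.
$$

On $|x|=r_0$ we have $|v-v_1|\le4r_0v_1$, and so $|\omega^\kappa/u-1|\le4r_0$. Fix $r_0$, depending only on $\kappa$, so small that this implies $|u^{1/\kappa}-\omega|\le\omega/4$. Since $|\det(I-M^\circ)|\ge|G|$, there is a point $z_1$ with

$$
|z_1-\omega|\le\omega/4,\qquad|\det\{I-M(z_1)\}|\ge\exp(-cL\omega^{-\kappa}). \tag{7}
$$

*Step 3. From a point to a circle.* We use a form of the classical minimum modulus theorem (see Levin, 1996).

**Lemma A.1.** *Let $g$ be analytic on the unit disc, with $|g|\le1$ and $|g(x_1)|\ge e^{-A}$ for some $|x_1|\le1/4$. Then $|g|\ge e^{-31A}$ on some circle $|x|=r$ with $1/4\le r\le1/2$.*

Apply it to $g(x)=(1+\sqrt C)^{-L}\det\{I-M(\omega+\omega x)\}$. By (5), $|g|\le1$ and $\sigma_{\min}(I-M)\ge|g|$. Since $\sigma_{\min}(D)\ge\sigma_{\min}(I-M)/C$, (7) proves (ii).

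In $\mathcal M_0$, $M(z)$ is $\varphi(z)$ times a fixed matrix. Hence $\det\{I-M(z)\}=P\{\varphi(z)\}$ for a real polynomial $P$ of degree at most $L$ with $P(0)=1$. The image of $[\omega,5\omega/4]$ under $\varphi$ is a subinterval of $[0,1]$ of length $l\ge\omega/c$. Chebyshev's bound on the growth of a polynomial outside an interval gives $\max|P|\ge(l/4)^L$ on that subinterval. Using this in place of (7) proves (iii). ∎

### A.2 Proofs of Theorems 1–4

Put $\widehat e(z)=\widehat b(z)-\widehat D(z)\theta(z)$. This is the sample average of $\xi_k\delta_k(z)$, and by (4) each term has conditional mean zero given the past.

Let $\omega\ge\rho$. On $|z-\omega|=3\omega/4$, (3) gives $|\delta_k(z)|\le c(1+H)$. Apply (B5) to the real and imaginary parts of each entry. With (B4), this gives $E\|\widehat D(z)-D(z)\|^2\le cL^2/N$ and $E\|\widehat e(z)\|^2\le cL(1+H)^2/N$. By Cauchy's formula, the supremum of either norm over $|z-\omega|\le\omega/2$ is at most three times its average over the larger circle. Therefore

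$$
E\sup_{|z-\omega|\le\omega/2}\big\{\|\widehat D(z)-D(z)\|+\|\widehat e(z)\|\big\}\le cL(1+H)N^{-1/2}. \tag{8}
$$

**Proof of Theorem 1.** By Lemma 2(i), $\det D$ is not identically zero, so it has finitely many zeros in $|z-\rho|\le\rho/2$. Take any $r$ whose circle avoids them. The mean value property gives $V(\rho)=\langle\zeta_{\mathcal G}^\top\theta\rangle_{\rho,r}$. By (8),

$$
\widehat V_{\rho,r,1}-V(\rho)=\langle\zeta_{\mathcal G}^\top\widehat D^{-1}\widehat e\rangle_{\rho,r}=N^{-1}\sum_{i,k}\psi(O_{i,k})+O_p(N^{-1}),
$$

where the first equality holds with probability tending to one.

Ordered by subject and then by visit, the summands are bounded martingale differences. By (B5), their average square converges in probability to $E\psi^2$. These two facts suffice for the martingale central limit theorem (McLeish, 1974), which gives the stated limit.

By (8), replacing $(D,\theta)$ by $(\widehat D,\widehat D^{-1}\widehat b)$ on the circle changes $\psi$ by $o_p(1)$ uniformly. This proves consistency of the variance estimator. Finally, if $D$ is invertible on the closed disc, so is $\widehat D$ with probability tending to one, and the mean value property applies to $\widehat D^{-1}\widehat b$. ∎

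**Proof of Theorem 2.** Let $V_J$ be (2) with $\theta$ in place of $\widehat D^{-1}\widehat b$. It is a Taylor polynomial of $V$ and does not depend on $r$.

*Step 1. Sampling error.* With probability at least $3/4$, the supremum in (8) is at most $e_N=cLHN^{-1/2}$. Suppose this occurs and $e_N\le\underline d(\omega)/2$. Then $\sigma_{\min}(\widehat D)\ge\underline d(\omega)/2$ on the selected circle. The sum in (2) has modulus at most $4^J$, so

$$
|\widehat V_{\omega,\widehat r,J}-V_J|\le2\sqrt{CL}\,4^Je_N/\underline d(\omega).
$$

The condition on $e_N$ holds, and this error is at most $\epsilon/2$, whenever

$$
N\ge cL^3H^2\,16^J\,\underline d(\omega)^{-2}\epsilon^{-2}. \tag{9}
$$

*Step 2. Truncation error.* If $\omega=\rho$, then $V_1=V(\rho)$. In general, the Taylor remainder of $z\mapsto e^{-zT}$, evaluated at $\rho$, is

$$
e^{-\rho T}P[\operatorname{Poisson}\{(\omega-\rho)T\}\ge J]\le\{1+\rho/(2\omega)\}^{-J}e^{-\rho T/2}.
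$$

The inequality is Markov's, applied to $1+\rho/(2\omega)$ raised to the Poisson variable. By (3), $|V_J-V(\rho)|\le9H\exp\{-J/(4\omega H)\}$. This is at most $\epsilon/2$ for $J=\lceil4\omega H\log(18H/\epsilon)\rceil$.

*Step 3. Choice of $\omega$.* Let $\ell'=\log(H/\epsilon)$, and choose $\omega$ according to which term of $\Psi_\kappa(\ell')$ is smallest.

- For the first term, take $\omega=z_0$ and $J$ as in Step 2.
- For the second, take $\omega=\{L/(H\ell')\}^{1/(1+\kappa)}$ and $J$ as in Step 2. This term equals both $L\omega^{-\kappa}$ and $\omega H\ell'$, so its minimality implies $\rho\le\omega\le1$.
- For the third, take $\omega=\rho$ and $J=1$.

In each case Lemma 2 gives $16^J\underline d(\omega)^{-2}\le\exp\{c\Psi_\kappa(\ell')\}$. The factor $cH^2$ in (9) is absorbed because $\Psi_\kappa(\ell')\ge H^{\kappa/(1+\kappa)}/c$. For $\mathcal M_0$, take $\omega=\rho$ and $J=1$, and use Lemma 2(iii). ∎

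**Proof of Theorem 3.** For a finite signed measure $\nu$ on $[0,\infty)$, let $\widetilde\nu(z)=\int e^{-zx}\nu(dx)$. We identify absolutely continuous measures with their densities. For $\tau\ge1$, the norm

$$
\|\nu\|_\tau=\int(1+x/\tau)^2\,|\nu|(dx)
$$

is submultiplicative under convolution. We need two lemmas.

**Lemma A.2.** *Let $m\ge1$ be an integer, $\eta>1$, and $\bar y=(1+2m/\operatorname{arccosh}\eta)^2$. There are nodes $y_0,\ldots,y_m\in[1,\bar y]$ and real weights $\eta_0,\ldots,\eta_m$ such that $\sum_j|\eta_j|\le\eta$ and $\sum_j\eta_jP(y_j)=P(0)$ for all polynomials $P$ of degree at most $m$.*

For $y_*\in[1,\infty]$, let $Y_*$ be $Y$ conditioned on $Y\le y_*$, and let $\mathsf g$ be its law. For $1\le h\le\tau$, define a signed measure $\mathsf d$ and a gamma law $\mathsf b$ by

$$
\widetilde{\mathsf d}(z)=1-\sum_j\eta_j\widetilde{\mathsf g}(y_jz),\qquad\widetilde{\mathsf b}(z)=(1+hz)^{-m}.
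$$

Let $\mathsf u$ be the uniform law on $[\tau,2\tau]$. Let $f$ be the density of $\tau Y/U$, where $U$ is uniform on $(0,1)$ and independent of $Y$.

**Lemma A.3.** *(i) $\|\mathsf d*\mathsf b\|_\tau\le\eta\,(6\bar y/h)^m\,E\{Y_*^m(1+\bar yY_*)^2\}/m!$.*

*(ii) For every $\nu$, the density $\mathsf u*\nu$ vanishes on $[0,\tau)$ and satisfies $|\mathsf u*\nu|\le c\|\nu\|_\tau f$.*

*Step 1. Reward profiles.* For $\mathcal M_1$, take $y_*=\infty$. For $\mathcal M_2$, take a finite constant $y_*\ge1$ with $\sqrt C\,P(Y\le y_*)>1$. In both cases put

$$
\lambda=\sqrt C\,P(Y\le y_*),\qquad p=(1-1/\lambda)/3,\qquad\eta=\lambda(1-2p)=(\lambda+2)/3>1.
$$

Then $\bar y\le cm^2$. Also $EY_*^k\le(ck^{1/\kappa-1})^k$ for $k\ge1$. This follows from $EY^k=\Gamma(1+k/\alpha)$ in $\mathcal M_1$, and from $Y_*\le y_*$ in $\mathcal M_2$.

Let $m\ge1$ and $1\le q\le L$ be integers, to be chosen in Step 4. Set

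$$
c_3=5/2+EY,\qquad h=c_4m^{1/\kappa},\qquad\tau=qmh,\qquad\Delta=\mathsf d*\mathsf b/(\lambda p).
$$

Lemma A.3(i) and $m!\ge(m/e)^m$ give $\|\Delta\|_\tau\le(cm^{1/\kappa}/h)^m$, with $c$ independent of $c_4$. Fix $c_4\ge1$ so large that

$$
\|\Delta\|_\tau\le e^{-(c_3+1)m}. \tag{10}
$$

Define

$$
\nu_i=\mathsf u*\mathsf b*(\mathsf g*\mathsf b)^{*(q-i)}*\Delta^{*(i-1)}\quad(1\le i\le q),\qquad\nu_i=0\quad(q<i\le L),
$$

and write $\boldsymbol\nu=(\nu_1,\ldots,\nu_L)^\top$. By construction,

$$
\mathsf d*\nu_i=\lambda p\,\mathsf g*\nu_{i+1}\quad(i<q),\qquad\mathsf d*\nu_q=\lambda p\,\mathsf u*\Delta^{*q}. \tag{11}
$$

The first two moments of $\mathsf b$ and $\mathsf g$ give $\|\mathsf b\|_\tau\le1+4/q$ and $\|\mathsf g\|_\tau\le1+c/q$. Lemma A.3(ii) and (10) therefore yield

$$
|\nu_i|\le cf,\qquad|\mathsf u*\Delta^{*q}|\le c\,e^{-(c_3+1)mq}f. \tag{12}
$$

Finally, $\nu_1$ is a probability measure with mean at most $c_3\tau$. By Jensen's inequality,

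$$
\widetilde\nu_1(\rho)\ge e^{-c_3\tau/H}. \tag{13}
$$

*Step 2. The instances.* Let $e_1,\ldots,e_L$ be the coordinate vectors. A state is $s=(i,v,\sigma)$, with $i\in\{1,\ldots,L\}$, $v\in\{0,\pm e_1,\ldots,\pm e_L\}$ and $\sigma\ge1$. There are three actions, and

$$
\xi(s,x,0)=\sqrt L\,e_i,\qquad\xi(s,x,1)=\sqrt{CL}\,v,\qquad\xi(s,x,2)=0.
$$

The behavior policy always takes action $0$. The target takes action $1$ if $x\le y_*\sigma$, and action $2$ otherwise. When $y_*=\infty$, it ignores the gap time. Let $\mathcal G$ be the point mass at $s=(1,e_1,1)$ and $x=1$.

In the next state $(i',v',\sigma')$, the index $i'$ is always drawn uniformly and independently. The gap is $\sigma'Y$, so (B2) holds with $Z=\log\sigma'$ and $\beta=-\alpha$. Call the move $(v',\sigma')=(0,\tau/U)$ an *exit*; its gap has density $f$. Actions $1$ and $2$ always lead to an exit. Under action $0$:

- with probability $|\eta_j|/\lambda$, set $(v',\sigma')=(\operatorname{sgn}(\eta_j)e_i,\,y_j)$, for $j=0,\ldots,m$;
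- if $i<q$, then with probability $p$ set $(v',\sigma')=(e_{i+1},1)$;
- otherwise, exit.

The first group has total probability at most $1-2p$. In particular, the exit probability $p'$ at $i=q$ is at least $2p$.

Rewards take values $\pm1$ and are conditionally independent given the states, actions and gaps. Their means depend on a parameter $t\ge0$ and are zero except on the following exits, where $x'$ is the new gap:

$$
t\,\frac{v^\top\boldsymbol\nu(x')}{f(x')}\quad\text{under action }1,\qquad\quad
t\,\frac{\lambda p}{\sqrt C\,p'}\,\frac{(\mathsf u*\Delta^{*q})(x')}{f(x')}\quad\text{under action }0\text{ with }i=q. \tag{14}
$$

By (12), these means lie in $[-1,1]$ whenever $t\le t_0$, for a constant $t_0>0$.

*Step 3. Verification of the assumptions.* Assumption (B1) holds by construction. We have $\Sigma=I$ and $\|\xi\|^2\le CL$. Under the behavior policy, $P(v'=\pm e_i)\le\{(1-2p)+p\}/L$, so $E\zeta_1\zeta_1^\top\preceq CI$. This proves (B4).

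Each stationary transition is a function of three consecutive indices and the independent innovations of two consecutive steps. Transitions at lag three or more are therefore independent, which gives (B5).

For (B3), we claim that $Q_z=\xi^\top\theta(z)$ with $\theta(z)=t\widetilde{\boldsymbol\nu}(z)/\sqrt{CL}$. It suffices to check (4). The proposed continuation value at $(s',x')$ is $t\,v'^\top\widetilde{\boldsymbol\nu}(z)\,1\{x'\le y_*\sigma'\}$, which vanishes after an exit. Thus (4) holds under actions $1$ and $2$. Under action $0$, we use

$$
E[e^{-z\sigma'Y}1\{Y\le y_*\}]=(\lambda/\sqrt C)\,\widetilde{\mathsf g}(\sigma'z).
$$

After removing the common factor $t/\sqrt C$, equation (4) becomes

$$
\widetilde\nu_i=\sum_j\eta_j\widetilde{\mathsf g}(y_jz)\,\widetilde\nu_i+\lambda p\,\widetilde{\mathsf g}\,\widetilde\nu_{i+1}1\{i<q\}+\lambda p\,\widetilde{\mathsf u}\,\widetilde\Delta^q1\{i=q\}.
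$$

This is (11) for $i\le q$, and is trivial for $i>q$. The claim follows, and $V(\rho)=t\widetilde\nu_1(\rho)$.

*Step 4. Testing two instances.* Let $\ell=\log(1/\epsilon)\ge1$, and suppose that

$$
h\le H,\qquad c_3\tau\le H\ell/2. \tag{15}
$$

Compare the parameter $0$ with $t=3\epsilon/\widetilde\nu_1(\rho)$. The two values differ by $3\epsilon$. By (13) and (15), $t\le3\sqrt\epsilon\le t_0$ for small $\epsilon_0$, and also $t\le3\epsilon e^{c_3mq}$.

Only the rewards distinguish the two instances. A $\pm1$ variable with mean $\mu$ has Kullback–Leibler divergence at most $\mu^2$ from one with mean zero. The data contain only action $0$, so (12) and (14) bound the total divergence by

$$
cNt^2e^{-2(c_3+1)mq}\le cN\epsilon^2e^{-2mq}. \tag{16}
$$

An estimator that is $\epsilon$-accurate with probability $3/4$ on both instances forces their total variation distance to be at least $1/2$. By Pinsker's inequality, $N\ge\epsilon^{-2}e^{2mq}/c$.

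It remains to choose $(m,q)$. Let $\Lambda=H\ell/(2c_3c_4)$, and take $H_0\ge2c_3c_4$. Conditions (15) read $m\le(H/c_4)^\kappa$ and $qm^{1+1/\kappa}\le\Lambda$. If $\Lambda\le L$, take $m=1$ and $q=\lfloor\Lambda\rfloor$. Otherwise take

$$
q=L,\qquad m=\big\lfloor\min\{(\Lambda/L)^{\kappa/(1+\kappa)},(H/c_4)^\kappa\}\big\rfloor.
$$

In both cases $mq\ge\Psi_\kappa(\ell)/c$. Since $\Psi_\kappa(\ell)\ge H^{\kappa/(1+\kappa)}$, increasing $H_0$ absorbs the constant factor and proves the theorem.

For Remark 3, let $\bar F$ be the survival function of $f$. Define $r(w,s',x')$ by (14) with $\bar F$ in place of $f$. On an exit with gap $X$,

$$
E\int_0^Xe^{-zx}r(w,s',x)\,dx=\int_0^\infty e^{-zx}r(w,s',x)\bar F(x)\,dx,
$$

so Step 3 is unchanged. The proof of Lemma A.3 shows that $\bar F\ge f$ on $[\tau,\infty)$, so the bounds on the means and Step 4 are also unchanged. ∎

**Proof of Theorem 4.** We use the preceding notation with $y_*=\infty$, $q=1$ and $\tau=mh$. Let $B=\lceil3(c_3+1)m\rceil$, and apply Lemma A.2 with $\eta=1+1/(2B)$. Since $\operatorname{arccosh}(1+x)\ge\sqrt x$ on $[0,1]$, we now have $\bar y\le cm^3$. Put

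$$
p=1-\frac{\sum_j|\eta_j|}{1+1/B}\ge\frac1{4B},\qquad\nu=\mathsf u*\mathsf b,\qquad h=c_4m^{2+1/\alpha}.
$$

For large $c_4$, Lemma A.3(i) gives $\|\mathsf d*\mathsf b\|_\tau/p\le e^{-(c_3+1)m}$.

A state is $(i,v,\sigma)$, with level $i\in\{0,\ldots,B\}$, sign $v=\pm1$ and $\sigma\ge1$. The gap is again $\sigma'Y$. Let $a_i=(1+1/B)^i\in[1,e]$, and set $\xi=va_i$ under action $1$ and $\xi=0$ under action $0$. The target always takes action $1$.

A *reset* moves to level $0$, with an independent uniform sign and $\sigma'=\tau/U$. Rewards are $\pm1$, and the transitions are as follows.

- Action $0$ resets, with mean reward zero.
- Action $1$ at level $B$ resets, with mean reward $tva_B\,\nu(x')/f(x')$.
- Action $1$ at level $i<B$ moves to $(i+1,v\operatorname{sgn}\eta_j,y_j)$ with probability $|\eta_j|/(1+1/B)$ and mean reward zero. With probability $p$ it resets, with mean reward $tva_i(\mathsf d*\nu)(x')/\{pf(x')\}$.

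These means lie in $[-1,1]$ for $t\le t_0$, by Lemma A.3(ii).

The function $Q_z=t\widetilde\nu(z)\xi$ solves (4). Indeed, the expected discounted continuation value after a reset is zero, by symmetry of the sign. This settles the first two cases. In the third, the right side of (4) is

$$
tva_i\Big\{\widetilde{\mathsf d}(z)+\sum_j\eta_j\widetilde{\mathsf g}(y_jz)\Big\}\widetilde\nu(z)=tva_i\widetilde\nu(z).
$$

Thus (B1)–(B3) hold. Also $1/2\le\Sigma\le e^2/2$, $\xi^2\le e^2$ and $E\zeta_1^2=2\Sigma$, so (B4) holds for $C\ge8$.

For (B5), let $\mathcal E$ be the event $A_1=\cdots=A_{k-1}=1$, which is independent of $O_0$. Off $\mathcal E$, the transition $O_k$ is determined by randomness independent of $O_0$. Hence, for centered $g$ and $k\ge1$,

$$
|Eg(O_0)g(O_k)|=|Eg(O_0)g(O_k)1_{\mathcal E}|\le2^{-(k-1)/2}Eg(O_0)^2.
$$

Summing over $k$ gives (B5).

Let $\mathcal G$ be the stationary law conditioned on level $0$ and sign $+1$, an event of probability at least $1/4$. Then $V(\rho)=t\widetilde\nu(\rho)\ge te^{-c_3\tau/H}$.

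Reaching level $B$ requires $B$ consecutive uses of action $1$, so its stationary probability is at most $2^{-B}\le e^{-2(c_3+1)m}$. Mean rewards are at most $ct$ in absolute value at that level, and at most $cte^{-(c_3+1)m}$ elsewhere. Thus the divergence is bounded as in (16), with $q=1$. Step 4 of the preceding proof now applies with $L=1$ and $\kappa$ replaced by $\alpha/(1+2\alpha)$, and gives the result. ∎

### A.3 Proof of Lemmas A.1–A.3

**Proof of Lemma A.1.** Let $a_1,\ldots,a_k$ be the zeros of $g$ in $|x|\le3/4$, with multiplicity, and let $\mathcal B(x)=\prod_j(x-a_j)/(1-\bar a_jx)$. Then $|g/\mathcal B|\le1$ by the maximum principle. At $x_1$ each factor of $\mathcal B$ has modulus at most $16/19$. Hence $e^{-A}\le(16/19)^k$, and $k\le6A$.

The function $-\log|g/\mathcal B|$ is nonnegative and harmonic on $|x|<3/4$, and is at most $A$ at $x_1$. Harnack's inequality bounds it by $2A$ at the origin, and then by $10A$ on $|x|\le1/2$.

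On $|x|=r$ we have $|\mathcal B(x)|\ge2^{-k}\prod_j\big|r-|a_j|\big|$. By Chebyshev's theorem, a monic polynomial of degree $k$ attains modulus at least $16^{-k}$ on $[1/4,1/2]$. For such an $r$, $|g|\ge32^{-k}e^{-10A}\ge e^{-31A}$. ∎

**Proof of Lemma A.2.** Let $\mathsf T_m$ be the Chebyshev polynomial, and put $P_*(y)=\mathsf T_m\{(\bar y+1-2y)/(\bar y-1)\}$. Choose $1=y_0<\cdots<y_m=\bar y$ with $P_*(y_j)=(-1)^j$. The Lagrange weights $\eta_j=\prod_{k\ne j}y_k/(y_k-y_j)$ reproduce $P(0)$ and have signs $(-1)^j$. Therefore

$$
\sum_j|\eta_j|=P_*(0)=\cosh\Big(m\log\frac{\sqrt{\bar y}+1}{\sqrt{\bar y}-1}\Big)\le\cosh\frac{2m}{\sqrt{\bar y}-1}=\eta.\qquad∎
$$

**Proof of Lemma A.3.** (i) Taylor's formula gives

$$
e^{-zx}=\sum_{k<m}\frac{(-zx)^k}{k!}+(-z)^m\int_0^x\frac{(x-s)^{m-1}}{(m-1)!}e^{-zs}\,ds.
$$

Put $x=y_jY_*$, multiply by $\eta_j$, sum over $j$ and take expectations. By Lemma A.2, the polynomial part contributes exactly $1$. Hence $\widetilde{\mathsf d}(z)=z^m\widetilde\mu(z)$ for a signed measure $\mu$ with

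$$
\|\mu\|_\tau\le\eta\,\bar y^mE\{Y_*^m(1+\bar yY_*)^2\}/m!.
$$

Next, $z/(1+hz)=h^{-1}\{1-(1+hz)^{-1}\}$. Since $h\le\tau$, the exponential law of mean $h$ has norm at most $5$. Thus $z/(1+hz)$ is the transform of a measure of norm at most $6/h$. Submultiplicativity proves (i).

(ii) We have $|(\mathsf u*\nu)(x)|\le\tau^{-1}|\nu|([x-2\tau,x-\tau])$, which vanishes for $x<\tau$. Every $y\ge0$ in this interval satisfies $1+y/\tau\ge x/(2\tau)$. Hence $|(\mathsf u*\nu)(x)|\le4\tau x^{-2}\|\nu\|_\tau$.

On the other hand, $\bar F(x)=E\min(1,\tau Y/x)$, so for $x\ge\tau$,

$$
f(x)=\tau x^{-2}E[Y1\{Y\le x/\tau\}]\ge\tau x^{-2}E[Y1\{Y\le1\}].
$$

This proves (ii). The same formulas give $\bar F(x)\ge xf(x)\ge f(x)$ for $x\ge\tau$. ∎
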